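# Comparing Experiments When the State Changes Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two sources of information about a slowly changing Markov state, for patient decision-makers and in all discounted problems at once. There are finitely many states, and all transitions occur at positive rates of the same order. Each source issues finite, full-support reports that identify the state, possibly with delay. We construct a number $\rho$ from the likelihood ratios of the two sources alone. For slow enough changes and enough patience, the first source is more valuable than the second if $\rho>1$, and it is not if $\rho<1$.

## 1 Introduction

A firm must act every day on the state of its market, which changes only now and then. It can subscribe to a noisy indicator published at once, or to a careful survey published with a lag. Can we tell the firm which to buy without knowing what it will do with the information?

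Renou and Venel (2024) pose this kind of question and answer it in terms of garblings. One source is more valuable than another in all discounted problems exactly when it is *$\delta$-sufficient* for it. When the state changes over time, $\delta$-sufficiency requires a garbling between signal histories of all lengths. This is an infinite linear system, and a different one for every law of motion and every discount factor. It does not tell us which features of a source matter.

For a fixed state, asymptotic theory identifies such features. Rényi divergences rank experiments in large samples (Mu, Pomatto, Strack and Tamuz, 2021; Farooq, Fritz, Haapasalo and Tomamichel, 2024). Kullback–Leibler divergences rank them under sequential sampling (Li and Liu, 2026). This paper provides the corresponding result for a changing state, where the answer is different.

The state follows a finite Markov chain in which every switch has a probability of order $\varepsilon$. A source issues one finite, full-support report about each period. It may release the report in installments, so that lags, revisions, and combinations of fast and slow sources are all covered. Discount weights are nonincreasing, and the decision-maker's horizon is long relative to $1/\varepsilon$. With two states, a horizon of order $1/\varepsilon$ is enough.

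To each source $f$ and state $i$, we attach a random vector $\mathbf R_i^f$. It measures the doubt that remains about each other state after a long spell in state $i$. The index $\rho(f,g)$ is the largest factor by which we can inflate the doubts under $f$ while keeping them below the doubts under $g$, in the increasing concave order.

Theorem 1 states that, for small $\varepsilon$, the source $f$ is $\delta$-sufficient for $g$ if $\rho(f,g)>1$ and is not if $\rho(f,g)<1$. The verdict does not depend on the transition rates, the prior, or the shape of the discount weights. Theorem 2 shows that the index is an exact exchange rate: it is the critical factor by which the state may move faster under $f$ before $f$ stops being more valuable. With two states, $\rho$ is the smallest ratio of detection lags across all false-alarm frequencies. As an application, we determine how long a delay a very accurate source can afford.

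The difficulty is that one threshold for $\varepsilon$ must serve all decision problems. Both sources become almost fully revealing as $\varepsilon\to0$, but stakes can be arbitrarily lopsided, so no event can be dismissed merely because it is rare. The closest earlier result, due to Khasminskii and Zeitouni (1996), treats one fixed problem, that of guessing the current state. It involves only Kullback–Leibler divergences, which do not suffice here. Section 5 discusses other related work.

The results have limits. The ranking is partial, and we leave the boundary case $\rho=1$ undecided. We do not treat unbounded likelihood ratios, or chains in which some transitions are impossible.

## 2 An Introductory Example

There are two states, $\theta$ and $\theta'$, and the state switches with probability $\varepsilon$ in each period. The source $g$ reports the current state correctly with probability $7/12$, as in the first example of Renou and Venel. The source $f$ collects $k$ independent reports of this kind about each period, but publishes them $D$ periods later.

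We reason informally for now. Suppose that the state has been $\theta$ for a long time, and let $z_t$ be the posterior odds of $\theta'$ under $g$. While the odds are small, Bayes' rule gives
$$z_t\approx L_t\,(z_{t-1}+\varepsilon),$$
where $L_t\in\{5/7,7/5\}$ is the likelihood ratio of the latest report. Thus $z_t/\varepsilon$ is approximately
$$L_t+L_tL_{t-1}+L_tL_{t-1}L_{t-2}+\cdots .$$
After a run of favorable reports, this sum is close to its minimum, $5/2$. Under $f$, nothing is known about the last $D$ periods, and the corresponding sum exceeds $D$.

Consider a bet that is worth taking only when the odds are below $2.75\,\varepsilon$. A user of $g$ takes it a positive fraction of the time. If $D\ge3$, a user of $f$ never does, however large $k$ is. So accuracy cannot make up for a delay of three periods.

It can make up for a shorter one. Theorem 1 and Proposition 2 imply that, for slow changes and patient decision-makers, $f$ is more valuable than $g$ in every problem if $D=1$ and $k\ge2$, or if $D=2$ and $k\ge6$.

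## 3 Formulation of the Problem

### 3.1 The Problem

The set of states $\Theta$ is finite, with at least two elements. Periods are $t=1,2,\dots$

**Sources.** A source $f$ produces in each period $u$ a report with components numbered $0,\dots,D$. Given the states, reports are independent across periods. The law of the period-$u$ report depends only on $\theta_u$. Component $s$ is delivered in period $u+s$.

We write $f_s(\cdot|\theta)$ for the law of components $0,\dots,\min(s,D)$, on a finite set $X_s$. Thus $f_s$ describes what is known about a period that is $s$ periods old. Throughout the paper, sources satisfy two assumptions.

- *Full support:* $f_s(x|\theta)>0$ for all $s$, $x\in X_s$ and $\theta$.
- *Identification:* $f_D(\cdot|i)\ne f_D(\cdot|j)$ for all $i\neq j$.

A source is *real-time* if $D=0$. We identify a real-time source with its static experiment.

**Environments.** An environment $\mathcal E=(\mu,M,\delta)$ consists of the law $\mu$ of $\theta_1$, the transition matrix $M$ of the state, and a discount factor $\delta$, that is, a probability distribution over periods. The *discounted distribution of the state* is $\pi=\sum_t\delta_t\,\mu M^{t-1}$.

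**Discounted problems.** A problem consists of a finite set $A$ and a payoff function $u:A\times\Theta\to\mathbb R$. Decisions affect neither states nor reports. Let $p_t$ be the belief about $\theta_t$ given everything delivered up to period $t$. The value of the problem is
$$V_u(f,\mathcal E)=\sum_t\delta_t\,\mathbb E\Big[\max_{a\in A}\sum_\theta p_t(\theta)u(a,\theta)\Big].$$
The source $f$ is *more valuable* than $g$ in $\mathcal E$ if $V_u(f,\mathcal E)\ge V_u(g,\mathcal E)$ for all $(A,u)$.

**Definition 1.** Let $\varepsilon_n\to0$ be positive numbers. A sequence of environments $(\mu_n,M_n,\delta^n)$ is *slow, with rates* $\Lambda=(\lambda_{ij})$, if:

1. $(M_n-I)/\varepsilon_n\to\Lambda$, and $\lambda_{ij}>0$ for all $i\ne j$;
2. $\mu_n(i)$ is bounded away from zero for every $i$;
3. $\delta^n_t$ is nonincreasing in $t$, and $\delta^n_1/\varepsilon_n\to0$. If $|\Theta|=2$, we only require $\delta_1^n/\varepsilon_n$ to be bounded.

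For instance, sample a continuous-time chain with generator $\Lambda$ every $\varepsilon$ units of time, and discount at rate $r$. With two states, any fixed $r>0$ is allowed. With more states, $r$ must tend to zero with $\varepsilon$, as slowly as we like.

### 3.2 Discounted Sufficiency: A Brief Review

Let $x^t$ and $y^t$ denote everything that $f$ and $g$ deliver up to period $t$. The following result extends the theorem of Blackwell (1951, 1953).

**Theorem 0** (Renou and Venel, 2024, Section 4.6). *The source $f$ is more valuable than $g$ in $\mathcal E$ if, and only if, it is $\delta$-sufficient for $g$. That is, there is a stochastic kernel $\Gamma$ such that, for all $t,y^t,\theta$,*
$$\delta_t\,\mathbb P(y^t,\theta_t=\theta)=\sum_{t',x^{t'}}\delta_{t'}\,\mathbb P(x^{t'},\theta_{t'}=\theta)\,\Gamma(t,y^t|t',x^{t'}).$$

Our proofs work with values. Theorem 0 translates their conclusions into exact garblings.

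## 4 Comparison of Sources in Slow Environments

### 4.1 The Main Results

Fix a source $f$ and states $i\neq j$. For a sequence $x=(x_0,x_1,\dots)$ with $x_s\in X_s$, let
$$R_{ij}(x)=\sum_{k\ge0}\ \prod_{s=0}^kL^s_{ij},\qquad L^s_{ij}=\frac{f_s(x_s|j)}{f_s(x_s|i)}.\tag{1}$$
The $k$-th term is the likelihood ratio of "the state switched from $i$ to $j$, $k$ periods ago" against "the state has always been $i$."

The *residual doubt* $\mathbf R^f_i$ is the random vector $(R_{ij}(x))_{j\ne i}$ obtained when the $x_s$ are independent with laws $f_s(\cdot|i)$. Each coordinate is finite almost surely and has infinite mean.

Let $\Psi_i$ be the set of bounded, nondecreasing, concave functions on $\mathbb R_+^{\Theta\setminus\{i\}}$.

**Definition 2.** The *tracking ratio* of $f$ to $g$ is
$$\rho(f,g)=\sup\big\{c\ge0:\ \mathbb E\,\psi(c\,\mathbf R_i^f)\le\mathbb E\,\psi(\mathbf R_i^g)\ \text{ for all } i\in\Theta,\ \psi\in\Psi_i\big\}.$$

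By monotonicity, the inequalities hold for every $c<\rho(f,g)$.

**Theorem 1.** *Let $f$ and $g$ be sources, and let $(\mathcal E_n)$ be any slow sequence of environments.*

1. *If $\rho(f,g)>1$, then for all large $n$, $f$ is more valuable than $g$ in $\mathcal E_n$.*
2. *If $\rho(f,g)<1$, then for all large $n$, $f$ is not more valuable than $g$ in $\mathcal E_n$.*

Theorem 1 is the case $c=1$ of the next result, in which the state may move at different speeds under the two sources.

**Theorem 2.** *Let $f$ and $g$ be sources and let $c>0$. Let $(\mathcal E^f_n)$ and $(\mathcal E^g_n)$ be slow sequences for the same $(\varepsilon_n)$, with rates $c\Lambda$ and $\Lambda$. Assume that $\mathcal E_n^f$ and $\mathcal E_n^g$ have the same discounted distribution of the state.*

1. *If $c<\rho(f,g)$, there is $\bar n$ such that $V_u(f,\mathcal E_n^f)\ge V_u(g,\mathcal E_n^g)$ for all $n\ge\bar n$ and all problems $(A,u)$.*
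2. *If $c>\rho(f,g)$, then for all large $n$ there is a problem with $V_u(f,\mathcal E_n^f)<V_u(g,\mathcal E_n^g)$.*

For an interpretation, take two real-time sources and a stationary continuous-time chain. Sample $g$ every $\varepsilon$ units of time and $f$ every $c\varepsilon$ units. Theorem 2 says that one report from $f$ can replace any number $c<\rho(f,g)$ of reports from $g$, and no larger number than $\rho(f,g)$.

The proof is in Appendix A. It divides beliefs into three groups.

- *Beliefs close to certainty.* Here the posterior odds are, up to a small relative error, $\varepsilon\lambda_{ij}R_{ij}$. Since $c<\rho$, the source $f$ earns a surplus on these beliefs.
- *Beliefs that hesitate between two states.* These have probability $O(\varepsilon)$. If a problem has high stakes there, the infinite mean of $R_{ij}$ makes the surplus much larger than those stakes times $\varepsilon$.
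- *Beliefs that hesitate among three or more states.* These have probability $o(\varepsilon)$.

A change of basis then lets us bound every error by a small fraction of the surplus, uniformly over problems.

We record some properties of the ratio. Write $g^{\otimes k}$ for $k$ independent draws from a real-time source $g$.

**Proposition 1.** *Let $f,g,g'$ be sources.*

1. *If $f_s$ is Blackwell sufficient for $g_s$ for every $s$, then $\rho(f,g)\ge1$.*
2. *If $g$ is real-time, then $\rho(g^{\otimes k},g)\ge k$.*
3. *We have $\rho(f,g')\ge\rho(f,g)\rho(g,g')$ and $0<\rho(f,g)<\infty$.*

The proofs for this proposition and the rest of Section 4 are in Appendix B.

### 4.2 Two States: False Alarms and Detection Lags

With two states, $\mathbf R_i^f$ is a scalar. Let $Q^f_i$ be its quantile function, and set
$$d_i^f(a)=\int_0^{1-a}Q_i^f(v)\,dv,\qquad a\in(0,1).$$

**Corollary 1.** *With two states,*
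$$\rho(f,g)=\min_{i\in\Theta}\ \inf_{a\in(0,1)}\ \frac{d_i^g(a)}{d_i^f(a)}.$$

To interpret $d_i^f$, consider an alarm that sounds or stays silent in each period as a function, possibly randomized, of the history $x$. By the meaning of the terms in (1), $\mathbb E[\mathbf R_i^f;\text{silent}]$ is the expected number of silent periods after a permanent switch away from $i$. Among alarms that sound with probability $a$ when there is no switch, this number is smallest for a threshold rule on $\mathbf R_i^f$. The minimum is $d^f_i(a)$.

Two curves per source therefore settle the comparison in all problems, unless $\rho=1$.

### 4.3 A First Application: Speed versus Accuracy

**Proposition 2.** *Let $g$ be a real-time source with largest likelihood ratio $\bar L=\max_{x,i,j}g(x|i)/g(x|j)$. Let $f$ be a source that discloses nothing about a period for $D\ge1$ periods, and then a report that is Blackwell sufficient for $g^{\otimes k}$. Then*
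$$\frac1{D(\bar L-1)+1/k}\ \le\ \rho(f,g)\ \le\ \frac1{D(\bar L-1)}.$$

The bounds meet as $k\to\infty$. In slow environments, the critical delay is thus $1/(\bar L-1)$, for any number of states. Below it, a sufficiently accurate delayed source is more valuable than the timely one. Above it, no delayed source is. In Section 2, $\bar L=7/5$, which gives the claims made there.

### 4.4 A Second Application: Rankings for a Fixed State

We now relate the tracking ratio of real-time sources to familiar orders.

**Proposition 3.** *If $f$ and $g$ are real-time sources with $\rho(f,g)\ge1$, then for all $i\ne j$ and $s\in(0,1)$,*
$$\sum_xf(x|i)^{1-s}f(x|j)^s\le\sum_yg(y|i)^{1-s}g(y|j)^s .$$

So $f$ has weakly larger Rényi divergences of all orders below one and, in the limit, weakly larger Kullback–Leibler divergences. The converse fails, even if we add the Rényi divergences of all higher orders.

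**Example 1 (dominance in large samples is not enough).** There are two states, and $g$ reports the state correctly with probability $0.99$. The source $f$ gives two draws from $g$ with probability $0.9$, and a blank otherwise. Then $f^{\otimes n}$ is Blackwell sufficient for $g^{\otimes n}$ for all large $n$. Yet $\rho(f,g)\le1/2$.

**Example 2 (Blackwell sufficiency is not needed).** There are two states, and $g$ reports the state correctly with probability $2/3$. The source $f$ gives $k$ draws from $g$ with probability $0.3$, and a blank otherwise. Then $f$ is never Blackwell sufficient for $g$. Yet $\rho(f,g)\ge1.05$ for large $k$.

## 5 Related Literature and Discussion

Greenshtein (1996), Whitmeyer and Williams (2024), and Renou and Venel (2024) characterize dominance in various classes of dynamic problems by garblings or convex orders. Of these papers, only the last lets the state change. We use its definition unchanged.

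Moscarini and Smith (2002), Mu et al. (2021), Farooq et al. (2024), and Li and Liu (2026) rank repeated experiments about a fixed state, for a single terminal decision. Our $\rho$ plays the role of the dominance ratio of Mu et al. The criteria differ because a changing state makes old evidence obsolete. The last few reports then matter however long the history is, as Example 1 shows.

Kim and Obara (2026) compare experiments about a hidden Markov state in stopping problems with a distant deadline. Their decision-maker can wait for a favorable belief, so only the set of attainable posteriors matters. Ours acts in every period, so frequencies matter too. The upper bound in Proposition 2 is a condition on attainable beliefs, in the spirit of theirs. Shaiderman and Solan (2026) study how the value of observing a Markov chain varies with the horizon, and Subedi and Shrestha (2026) study how uncertainty varies with the age of an observation.

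For chains with rare transitions, Khasminskii and Zeitouni (1996) show that the least probability of misidentifying the state is of order $\varepsilon\log(1/\varepsilon)$, with a constant given by Kullback–Leibler divergences. Peres and Quas (2011) estimate the entropy rate of the signals in the same regime.

Several of our ingredients are classical. For a real-time source, each coordinate of (1) is the stationary version of the statistic of Shiryaev (1963) and Roberts (1966). It is also a perpetuity (Kesten, 1973; Vervaat, 1979). The change of measure in Section 4.2 is standard in quickest detection; see Pollak and Tartakovsky (2009). The idea that a perpetuity approximates a product of nearly diagonal random $2\times2$ matrices appears in Derrida and Hilhorst (1983) and Genovese, Giacomin and Greenblatt (2017). What we add is that these limit laws decide exact sufficiency, uniformly over decision problems and for any finite number of states.

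Two questions remain besides the boundary case. If some transitions are impossible, the doubts about different states have different orders of magnitude, and our normalization does not apply. If there are three or more states and the horizon is only of order $1/\varepsilon$, the initial learning phase contributes a term that our proof cannot neglect.

## Appendix A. Proof of Theorem 2

### A.1 Conventions

We drop the index $n$, and all statements are for large $n$. Constants $C$ and terms $O(\cdot)$ and $o(\cdot)$ may depend on the sources, the slow sequences, and fixed auxiliary parameters. They never depend on the date, the signals, or the decision problem.

We write $|v|$ for the $\ell^1$ norm, $e_i$ for the unit vectors, and $\mathbf 1$ for a vector of ones. Inequalities between vectors, and the minimum $v\wedge m$, are coordinatewise. Set $\ell=\lceil(\log\varepsilon)^2\rceil$.

The vector $\pi$ is bounded away from zero. Indeed, the invariant law of $M$ converges to that of $\Lambda$, and $\mu$ exceeds a fixed multiple of it. Hence so does every $\mu M^t$.

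For a source facing rates $\Lambda$, let $W_{ij}=\lambda_{ij}R_{ij}$ and $W_i=(W_{ij})_{j\neq i}$. Let $W_i^h$ be the same vector with only the first $h$ terms of (1). When no argument $x$ is specified, the signals are drawn in state $i$. Let
$$\beta=\max_{i\ne j}\sum_x\sqrt{f_D(x|i)f_D(x|j)}<1 .$$
Each product in (1) has mean one, and the square root is subadditive. Therefore
$$W^1_{ij}\ge1/C,\qquad\mathbb E\,W_{ij}=\infty,\qquad\mathbb E\,(W_{ij}-W_{ij}^h)^{1/2}\le C\beta^h\quad(h\ge0).\tag{2}$$
Note that $\beta^\ell$ vanishes faster than any power of $\varepsilon$.

### A.2 Two Lemmas

Fix a source and a slow sequence. Draw a date $\tau$ from $\delta$, independently of everything else. Put $\theta=\theta_\tau$, $p=p_\tau$ and $z=(p(j)/p(\theta))_{j\ne\theta}$.

For any belief $p$, let $\gamma(p)=1-\max_ip(i)$. Let $\gamma_3(p)$ be its third largest coordinate, with $\gamma_3=0$ if $|\Theta|=2$.

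**Lemma 1.**

*(a) $\mathbb E\gamma(p)=O(\varepsilon\ell)$, and $\mathbb P(\gamma(p)>y)=O(\varepsilon)$ for each $y>0$.*

*(b) $\mathbb P(\gamma_3(p)>y)=o(\varepsilon)$ for each $y>0$.*

*(c) For each $b>1$, on an enlarged probability space, there are a random vector $W$ and an event $G$ with $\mathbb P(G)\to1$ such that, given $\theta=i$, $W$ has the law of $W_i$, and*
$$W/b\le z/\varepsilon\le bW\ \text{ on }G,\qquad\mathbb E\big[\gamma(p)^{1/2};\,G^c,\ p(\theta)\ge\tfrac12\big]=O(\varepsilon).$$

**Proof.** Suppose first that $D=0$. Let $\mathcal F_t$ be generated by the reports up to $t$. Set $p_0=\mu$ and $\theta_0=\theta_1$. Every belief gives each state probability at least $\varepsilon/C$. Hence there is a constant $K>1$ with
$$p_t\le Kp_{t-1}.\tag{3}$$

Let $\hat\theta$ be the maximum-likelihood state based on the reports of periods $u+1,\dots,u+k$, computed as if the state were constant. Condition on $\mathcal F_u$ and $\theta_u$. The state switches by period $u+k$ with probability at most $C\varepsilon k$. If it does not, $\hat\theta$ is wrong with probability at most $C\beta^k$.

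Under a belief $p$, any guess misses the state with probability at least $\gamma(p)$. Any pair of guesses misses it with probability at least $\gamma_3(p)$. Using the guess $\hat\theta$, and then the pair made of $\hat\theta$ and the mode of $p_u$, we obtain
$$\mathbb E[\gamma(p_{u+k})|\mathcal F_u]\le C(\varepsilon k+\beta^k),\tag{4}$$
$$\mathbb E[\gamma_3(p_{u+k})|\mathcal F_u]\le C\big(\varepsilon k+\beta^k\gamma(p_u)\big).\tag{5}$$

*Part (a).* Apply (4) at each date $t$ with $k=\min(t,\ell)$. Since $\sum_t\delta_t\beta^t\le C\delta_1=O(\varepsilon)$, the first claim follows.

For the second, observe that a transition changes $\|p\|_2^2$ by at most $C\varepsilon$. An update raises it, in expectation, by the variance of the posterior. This variance is a continuous function of the belief before the update. By identification, it is positive away from the vertices of the simplex. So there is $c_y>0$ with
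$$c_y\,\mathbb P(\gamma(p_t)>y)\le\mathbb E\|p_{t+1}\|_2^2-\mathbb E\|p_t\|_2^2+C\varepsilon .$$
Summing gives $\sum_{t\le T}\mathbb P(\gamma(p_t)>y)\le C(1+\varepsilon T)$. Multiply by $\delta_T-\delta_{T+1}\ge0$ and sum over $T$. This gives $\mathbb P(\gamma(p)>y)\le C(\delta_1+\varepsilon)=O(\varepsilon)$.

*Part (b).* We may assume $|\Theta|\ge3$, so that $\delta_1=o(\varepsilon)$. Let $k$ be the largest integer with $K^k\le\varepsilon^{-1/2}$. By (5) with $u=0$ and Markov's inequality, the dates $t\le k$ contribute $O(\delta_1)=o(\varepsilon)$.

For $t>k$, inequality (3) shows that $\gamma_3(p_t)>y$ requires $\gamma(p_{t-k})>y\varepsilon^{1/2}$. Apply Markov's inequality and (5) on this last event:
$$\mathbb P(\gamma_3(p_t)>y)\le C(k\varepsilon^{1/2}+\beta^k)\,\mathbb E\gamma(p_{t-k}).$$
The factor in parentheses is $O(\varepsilon^a)$ for some $a>0$. Since $\delta_t\le\delta_{t-k}$, part (a) bounds the contribution of these dates by $O(\varepsilon^{1+a}\ell)=o(\varepsilon)$.

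*Part (c).* Fix $y\in(0,1/(2K))$, to be chosen small. Call $[\tau-\ell,\tau]$ the window. Let $H$ be the event that $\tau\le\ell$, or that $\gamma(p_u)>y$ for some $u$ in the window. By (a) and the monotonicity of $\delta$, we have $\mathbb P(H)=O(\varepsilon\ell)$. A union bound, (4) and Jensen's inequality give
$$\mathbb E[\gamma(p)^{1/2};H]\le C\big(\delta_1+\mathbb P(\gamma(p)>y)\big)\sum_{k=0}^\ell(\varepsilon k+\beta^k)^{1/2}=O(\varepsilon).\tag{6}$$

Outside $H$, inequality (3) implies that the mode of $p_u$ is constant over the window. Let $J$ be the event that $H$ fails and $\theta$ equals this mode, but the state is not constant over the window. On $J$, at some date $u$ in the window, the state differs from the mode of $p_u$ and then switches. Hence
$$\mathbb P(J)\le C\varepsilon\ell\,\mathbb E\gamma(p)=o(\varepsilon).$$

We now construct $W$. If $\tau>\ell$ and the state is constant over the window, let $x_s$ be the report of period $\tau-s$ for $s<\ell$. Draw all other $x_s$ afresh from $f(\cdot|\theta)$; in the remaining cases, draw the whole sequence afresh. Put $W=W_\theta(x)$. The case distinction depends only on $\tau$ and the states, so $W$ has the required law.

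Let $Z$ be the event that $|W-W^\ell|>\varepsilon^2$. By (2), $\mathbb P(Z)=o(\varepsilon)$. Outside $Z$, we also have $\prod_{s<\ell}L^s_{\theta j}\le C\varepsilon^2$ for all $j\ne\theta$.

Let $G$ be the event that $H$, $J$ and $Z$ all fail and that $\theta$ is the mode of $p$. Then $\mathbb P(G)\to1$ by (a). Moreover, $G^c\cap\{p(\theta)\ge1/2\}\subseteq H\cup J\cup Z$. With (6), this gives the last claim in (c).

On $G$, with $\theta=i$, the odds $z_u(j)=p_u(j)/p_u(i)$ satisfy $|z_u|\le2y$ over the window. Bayes' rule gives
$$\begin{aligned}z_u(j)&=L_{ij}^{\tau-u}\,\frac{M(i,j)+\sum_{k\ne i}z_{u-1}(k)M(k,j)}{M(i,i)+\sum_{k\ne i}z_{u-1}(k)M(k,i)}\\&=(1+O(\varepsilon))\,L_{ij}^{\tau-u}\big[z_{u-1}(j)+\varepsilon\lambda_{ij}(1+O(y)+o(1))\big].\end{aligned}\tag{7}$$
Iterate (7) over the window. The initial odds contribute $O(\varepsilon^2)$, so $z_j=\varepsilon W_j(1+O(y)+o(1))$. The constant in $O(y)$ does not depend on $y$. Taking $y$ small proves (c).

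*Delays.* Now let $D>0$. The event $\tau\le D$ has probability at most $D\delta_1$ and is negligible in each claim. Given $\tau>D$, the law of $\tau-D$ still satisfies Definition 1. Apply the above to the real-time source $f_D$ at date $\tau-D$, and mark the resulting objects with a bar.

The belief $p$ is obtained from $\bar p$ by $D$ further steps, which use $f_{D-1},\dots,f_0$. Enlarging $K$, we have $p\le K^D\bar p$. This gives (a) and (b).

A switch during these $D$ steps has probability $O(\varepsilon)$. If $\tau>D$ and there is no such switch, let $x$ consist of the $D$ partial reports, most recent first, followed by $\bar x$. Otherwise draw $x$ afresh. Let $G$ be the event that $\tau>D$, that $\bar G$ occurs, and that there is no such switch. On $G$, the recursion (7) holds for $D$ more steps, with $K^Dy$ in place of $y$.

Finally, $p(\theta)\ge1/2$ implies $\bar p(\theta)\ge1/(2K^D)$. So either $\bar p(\theta)\ge1/2$, or $\gamma(\bar p)\ge1/(2K^D)$. The latter event has probability $O(\varepsilon)$. Since $\gamma(p)\le K^D\gamma(\bar p)$, the last claim in (c) carries over. ∎

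The second lemma shows that no signal history, however unlikely, produces much less doubt than is reached with positive probability.

**Lemma 2.** *For each $b>1$, there are an integer $h\geq 1$ and finite sets $F_i\subset(0,\infty)^{\Theta\setminus\{i\}}$ with two properties. First, $\mathbb P(W_i\le w)>0$ for every $w\in F_i$. Second, for every sequence $x$, some $w\in F_i$ satisfies $w\le bW_i^h(x)$.*

**Proof.** Fix $i$ and $x$. Choose $U$ such that $\mathbf R_i^{f_D}\le U\mathbf 1$ with positive probability. For $k\ge D$, let
$$w_j=W_{ij}^k(x)+\lambda_{ij}U\prod_{s<k}L^s_{ij}(x_s).$$
The first $k$ signals agree with $x$ with positive probability, so $\mathbb P(W_i\le w)>0$.

If $W_{ij}(x)<\infty$, the product above tends to zero, and $w_j\to W_{ij}(x)$ as $k\to\infty$. So for large $k$ we have $w_j<bW_{ij}(x)$ for every $j$; this is trivial when $W_{ij}(x)=\infty$. Hence $w\le bW_i^{k'}(x)$ for some $k'$.

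This inequality holds on the whole cylinder of sequences that share their first $k'$ terms with $x$. Finitely many such cylinders cover the compact space $\prod_sX_s$. Let $F_i$ collect their vectors $w$, and let $h$ be the largest $k'$ that occurs. ∎

### A.3 Proof of Theorem 2, Part 2

For a problem $(A,u)$, define the loss function
$$\varphi(v)=\min_a\Big(-\sum_iv_iu(a,i)\Big),\qquad v\in\mathbb R^\Theta .$$
It is concave and positively homogeneous, hence superadditive. The value of the problem is $-\mathbb E\varphi(p)$. From now on, $W^f$ is built with the rates $c\Lambda$, and $W^g$ with the rates $\Lambda$.

Let $c>\rho(f,g)$. After rescaling coordinates, there are $i$ and $\psi\in\Psi_i$ with $\mathbb E\psi(W_i^f)>\mathbb E\psi(W_i^g)$. On the open orthant, $\psi$ is the infimum of countably many affine majorants, among which we include the constant $\sup\psi$. By bounded convergence, we may therefore assume that
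$$\psi(r)=\min_{a\in A}\Big(\alpha_a+\sum_{j\ne i}\sigma_{aj}r_j\Big)$$
with $A$ finite and $\psi\in\Psi_i$.

Set $u(a,i)=-\alpha_a$ and $u(a,j)=-\sigma_{aj}/\varepsilon$ for $j\ne i$. Since $\mathbb P(\theta=i|p)=p(i)$, we get $\mathbb E\varphi(p)=\mathbb E[\psi(z/\varepsilon);\theta=i]$. Lemma 1(c) holds for every $b>1$, so this equals $\pi_i\mathbb E\psi(W_i)+o(1)$, for either source. As $\pi_i$ is bounded away from zero, the loss is strictly larger under $f$. ∎

### A.4 Proof of Theorem 2, Part 1

Choose $b>1$ with $cb^4<\rho(f,g)$. Then
$$\mathbb E\,\psi(b^2W_i^f)\le\mathbb E\,\psi(b^{-2}W_i^g)\qquad\text{for all } i \text{ and }\psi\in\Psi_i.\tag{8}$$
Apply Lemma 2 to both sources, with a common $h$. Choose $B$ such that $bw\le(B/2)\mathbf 1$ for all $i$ and all $w\in F_i^f$.

Let $\kappa\in(0,1/2)$ be a small constant, to be chosen at the end, and set $m=2\kappa/\varepsilon$. Below, the constants $C$ do not depend on $\kappa$. The $o(1)$ terms and the meaning of "large $n$" may.

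**Step 1: Normalizing the problem.** Define a basis $(q_i)$ of $\mathbb R^\Theta$ by the equations
$$e_i=q_i-\varepsilon B\sum_{j\ne i}q_j .$$
Subtracting a linear function from $\varphi$ changes both expected losses by the same amount, because $\mathbb Ep=\pi$ under both sources. So we may assume that $\varphi(q_i)=0$ for all $i$. By superadditivity, $\varphi$ is then nondecreasing in each direction $q_j$. Define
$$\psi_i(r)=\varphi\Big(e_i+\varepsilon\sum_{j\ne i}r_jq_j\Big).$$
This function is concave and nondecreasing, and $\psi_i(B\mathbf 1)=0$. In particular, $\psi_i(\cdot\wedge m)\in\Psi_i$.

Let $z\in\mathbb R_+^{\Theta\setminus\{i\}}$. Each $q_j-e_j$ is a nonnegative combination of the $q_k$, so
$$\varphi(e_i+z)\le\psi_i(z/\varepsilon).\tag{9}$$
In the other direction, $e_i+z$ exceeds, by a nonnegative combination of the $q_k$, the vector
$$e_i+\sum_{j\ne i}z_jq_j-\varepsilon B|z|\sum_kq_k=(1-\varepsilon B|z|)\,e_i+\sum_{j\ne i}\big(z_j-\varepsilon B(1+\varepsilon B)|z|\big)q_j .$$
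Hence, when $\varepsilon B\le1$ and $\varepsilon B|z|\le1$,
$$\varphi(e_i+z)\ge(1-\varepsilon B|z|)\,\psi_i(r)\qquad\text{if }\ 0\le r\le z/\varepsilon-2B|z|\mathbf 1.\tag{10}$$

We measure the stakes of the problem by
$$N=\max_i\max_{w\in F_i^f}\big(-\psi_i(bw)\big)\ge0 .$$
We have $\psi_i((B/2)\mathbf 1)\ge-N$ and $\psi_i(B\mathbf 1)=0$. Concavity along the diagonal and monotonicity then give
$$\psi_i(r)\le2N|r|/B\qquad\text{for all }r\ge0.\tag{11}$$

By Lemma 2, $\psi_i(b^2W_i^f\wedge m)\ge-N$. Apply (8) to the function $\min\{\psi_i(\cdot\wedge m),-N\}$. The left side equals $-N$, so the same bound holds for $g$:
$$\psi_i(b^2W_i^f\wedge m)\ge-N\quad\text{and}\quad\psi_i(b^{-2}W_i^g\wedge m)\ge-N\quad\text{almost surely.}\tag{12}$$
It follows that $\psi_i(b^{-2}w)\ge-N$ for every $w\in F_i^g$. By Lemma 2 again,
$$\psi_i\big(b^{-1}W_i^{g,h}(x)\big)\ge-N\qquad\text{for every sequence }x.\tag{13}$$

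Set
$$\Phi=\sum_i\pi_i\,\mathbb E\,\psi_i(b^2W_i^f\wedge m).$$
We compare the loss under each source with $\Phi$.

**Step 2: A lower bound on the loss under $g$.** We show that, if $\kappa$ is small enough,
$$\mathbb E\varphi(p^g)\ge\Phi-o(1)N.\tag{14}$$
In this step, all objects refer to $g$.

Fix a date $t$, and let $x_s$ be what is known at $t$ about period $t-s$. Fix a reference state $i$, and let $T_s=M\operatorname{diag}\big((L^s_{ij})_{j\in\Theta}\big)$, with $L_{ii}^s=1$. Changing the reference state only rescales $T_s$. Put $T=T_{h-1}\cdots T_0$ and $\Pi_j=\prod_{s<h}L_{ij}^s$.

Take $r\in\mathbb R_+^{\Theta\setminus\{i\}}$ with $\varepsilon|r|\le1$, and expand $(e_i+\varepsilon r)T$ as a sum over paths of states. We find
$$\begin{gathered}(e_i+\varepsilon r)T=(1+O(\varepsilon))(e_i+z),\\ |z|\le C\varepsilon(1+|r|),\qquad z_j/\varepsilon\ge(1-o(1))\big(W_{ij}^h+r_j\Pi_j\big).\end{gathered}\tag{15}$$
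For the last inequality, keep only the paths that jump once from $i$ to $j$, and the path that stays at $j$.

Take first $r=0$. Then $z/\varepsilon-2B|z|\mathbf 1\ge b^{-1}W_i^h$. So (10) and (13) give $\varphi(e_iT)\ge-N|e_iT|$. This inequality is unaffected by rescaling $T$, so it holds for every unit vector. By superadditivity,
$$\varphi(vT)\ge-N|vT|\qquad\text{for all }v\ge0.\tag{16}$$
In particular, $\varphi(p_t)\ge-N$ for $t>h$. For $t\le h$, the belief $p_t$ is bounded away from zero. It is then a nonnegative combination of the $q_k$, and $\varphi(p_t)\ge0$. Thus the dates $t\le\ell$ contribute at least $-O(\varepsilon\ell)N$ to the loss.

Now let $t>\ell$. Revealing $\theta_{t-\ell}$ can only lower the loss. By the Markov property and homogeneity,
$$\mathbb E\varphi(p_t)\ge\sum_i\mathbb P(\theta_{t-\ell}=i)\,\mathbb E_i\varphi(vT),\qquad v=e_iT_{\ell-1}\cdots T_h.\tag{17}$$
Here $\mathbb E_i$ draws the $x_s$ independently from $g_s(\cdot|i)$, and $i$ is the reference state. Note that $\mathbb E_i|vT|=1$.

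Let $a=(\min_kM(k,k))^\ell=1-O(\varepsilon\ell)$. Expanding over paths again gives $v_i\ge a$ and $v_j\ge aM(i,j)R'_j$, where $R_j'=\sum_{k=h}^{\ell-1}\prod_{s=h}^kL^s_{ij}$. Let $K_0$ be a constant that bounds every $1/\Pi_j$, and put
$$r_j=\min\{M(i,j)R_j'/\varepsilon,\ K_0bm\}.$$
Then $\varepsilon|r|\le C\kappa\le1$ for small $\kappa$, and $v=a(e_i+\varepsilon r)+v'$ with $v'\ge0$.

The remainder $v'$ has little mass. By (15),
$$\mathbb E_i|v'T|=1-a\,\mathbb E_i|(e_i+\varepsilon r)T|=O(\varepsilon\ell).$$

For the main term, (15) gives $|z|\le C(\varepsilon+\kappa)$ and $z/\varepsilon\ge(1-o(1))(W_i^\ell\wedge bm)$. The coordinates of $W_i^\ell$ are at least $1/C$. So, for $\kappa$ small enough,
$$z/\varepsilon-2B|z|\mathbf 1\ge b^{-1}W_i^\ell\wedge m .$$
Superadditivity, (10) and (16) now yield
$$\varphi(vT)\ge(1+O(\varepsilon\ell))\,\psi_i(b^{-1}W_i^\ell\wedge m)-N|v'T| .$$

By (11)–(13), both $\psi_i(b^{-1}W_i^\ell\wedge m)$ and $\psi_i(b^{-2}W_i\wedge m)$ lie between $-N$ and $CN\min(|W_i|,m)$. By (2), their absolute values have expectation $O(\varepsilon^{-1/2})N$. Also by (2), $b^{-1}W_i^\ell\ge b^{-2}W_i$ outside an event of probability $O(\beta^\ell)$. Therefore
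$$\mathbb E_i\varphi(vT)\ge\mathbb E\psi_i(b^{-2}W_i\wedge m)-O(\varepsilon^{1/2}\ell)N .$$

Finally, $\sum_{t>\ell}\delta_t\mathbb P(\theta_{t-\ell}=i)=\pi_i+O(\varepsilon\ell)$. Replacing these weights by $\pi_i$ costs another $O(\varepsilon^{1/2}\ell)N$. Summing (17) over $t$ and applying (8) proves (14).

**Step 3: The surplus of $f$.** From now on, $\theta,p,z,W,G$ are given by Lemma 1 for the source $f$. Let $G'=G\cap\{p(\theta)\ge1-\kappa\}$. By Lemma 1(a) and (c), $\mathbb P(G')\to1$. Define
$$\Delta=\psi_\theta(b^2W\wedge m)-\psi_\theta(bW\wedge m)\ge0,\qquad S=\mathbb E[\Delta;G'].$$

*Claim 1: $N\le CS$.*

Take $i$ and $w\in F_i^f$ that attain $N$. The event $G'\cap\{\theta=i,\ W\le w\}$ has probability at least $1/C$. On it, the concave function $s\mapsto\psi_i(sW\wedge m)$ is at most $-N$ at $s=b$. Since $W\ge\mathbf 1/C$, it is nonnegative at some constant $\bar s\ge b^2$. Hence $\Delta\ge N(b^2-b)/(\bar s-b)$ on this event, which proves the claim.

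*Claim 2: For each $\eta>0$, there is $y>0$ such that, for large $n$, $\varphi(\nu)\le\eta S/\varepsilon$ for every belief $\nu$ with $\gamma_3(\nu)\le y$.*

Let $U\ge1$ be large and set $y=1/U$. The constants $C$ below do not depend on $U$. Take $n$ so large that $b^2U\le m$ and $\varepsilon U^2\le1$. Let $i$ and $j$ be the two most likely states under $\nu$.

Fix an outcome in the event $E=G'\cap\{\theta=i,\ |W|\le U\}$. Choose a linear function $l\ge\varphi$ that agrees with $\varphi$ at $e_i+\varepsilon\sum_{k\ne i}b^2W_kq_k$. Put $l_k=l(q_k)$. Then $l_k\ge\varphi(q_k)=0$ for all $k$, and therefore $l(e_k)\le l_k$. Since $l\ge\varphi$,
$$\Delta\ge(b^2-b)\,\varepsilon\sum_{k\ne i}W_kl_k .$$
Thus $\varepsilon W_jl_j\le C\Delta$, and $\varepsilon l_k\le C\Delta$ for all $k\ne i$. By (11),
$$l_i=l(e_i)+\varepsilon B\sum_{k\ne i}l_k\le\psi_i(b^2W)+C\Delta\le C(NU+\Delta).$$

We also have $\varphi(\nu)\le l(\nu)\le l_i+l_j+y\sum_{k\ne i,j}l_k$. Multiply this inequality by $\varepsilon W_j$ and use $W_j\le U$. The preceding bounds give
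$$\varepsilon\varphi(\nu)W_j\le C(N+\Delta)\qquad\text{on }E.$$
Integrating over $E$ and using Claim 1 gives $\varepsilon\varphi(\nu)\,\mathbb E[W_j;E]\le CS$. Moreover,
$$\mathbb E[W_j;E]\ge\pi_i\,\mathbb E\big[W^f_{ij};\,|W^f_i|\le U\big]-o(1).$$
Since $\mathbb EW^f_{ij}=\infty$, the right side is as large as we wish once $U$ is large. This proves the claim.

**Step 4: An upper bound on the loss under $f$.** Since $\mathbb P(\theta=i|p)=p(i)$ and $\varphi$ is homogeneous,
$$\mathbb E\varphi(p)=\mathbb E[\varphi(e_\theta+z);\,p(\theta)\ge1-\kappa]+\mathbb E[\varphi(p);\,\gamma(p)>\kappa].\tag{18}$$

Consider the second term. By (9) and (11), $\varphi\le CN/\varepsilon$ on the whole simplex. With Claim 2, the term is at most
$$\frac{\eta S}\varepsilon\,\mathbb P(\gamma(p)>\kappa)+\frac{CN}\varepsilon\,\mathbb P(\gamma_3(p)>y).$$
For fixed $\kappa$, the number $\eta$ is arbitrary. So Lemma 1(a), Lemma 1(b) and Claim 1 bound the second term by $o(1)S$.

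Split the first term according to whether $G$ occurs. On $G'$, we have $|z|\le2\kappa=\varepsilon m$, so that $z/\varepsilon\le bW\wedge m$. By (9) and (12),
$$\mathbb E[\varphi(e_\theta+z);G']\le\mathbb E[\psi_\theta(b^2W\wedge m);G']-S\le\Phi+o(1)N-S .$$
On $G^c\cap\{p(\theta)\ge1-\kappa\}$, inequalities (9) and (11) give
$$\varphi(e_\theta+z)\le CN\gamma(p)/\varepsilon\le CN\kappa^{1/2}\gamma(p)^{1/2}/\varepsilon .$$
By Lemma 1(c), this event contributes at most $C\kappa^{1/2}N$.

Insert these bounds in (18), and combine with (14) and Claim 1:
$$\mathbb E\varphi(p^g)-\mathbb E\varphi(p^f)\ge\big(1-C\kappa^{1/2}-o(1)\big)\,S .$$
Choose $\kappa$ small enough for Step 2 and so that $C\kappa^{1/2}\le1/2$. The factor in parentheses does not depend on the decision problem, and it is positive for large $n$. Since $S\ge0$, the proof is complete. ∎

## Appendix B. Remaining Proofs

**Proof of Proposition 1.** *Part 1.* Generate each $y_s$ from $x_s$ by the garbling, independently across $s$. In state $i$, the likelihood ratios of $y_s$ are the conditional expectations of those of $x_s$. So each partial sum of $\mathbf R_i^g$ is the conditional expectation, given $y$, of the corresponding partial sum of $\mathbf R_i^f$. Jensen's inequality and bounded convergence give $\mathbb E\psi(\mathbf R_i^f)\le\mathbb E\psi(\mathbf R_i^g)$.

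*Part 2.* Let $\Pi_n$ be the vector of products of the first $n$ likelihood ratios of $g$. Then
$$\mathbf R_i^g=\sum_{a=1}^kY_a,\qquad Y_a=\sum_{n\ge0}\Pi_{a+kn}.$$
The vector $Y_a$ has the law of the residual doubt of the source that delivers $a$ draws at once and $k-a$ more one period later. Concavity and the argument for part 1 give
$$\mathbb E\psi(\mathbf R_i^g)\ge\frac1k\sum_a\mathbb E\psi(kY_a)\ge\mathbb E\psi(kY_k).$$
Since $Y_k$ has the law of $\mathbf R_i^{g^{\otimes k}}$, the claim follows.

*Part 3.* The product inequality holds because $\Psi_i$ is invariant under rescaling of the argument. For finiteness, take $\psi(r)=\min(r_j,x)$ with $\mathbb P(\mathbf R^g_{ij}<x)>0$, and let $c\to\infty$.

For positivity, choose $k$ such that $f_D^{\otimes k}$ is Blackwell sufficient for $g_D$. Such a $k$ exists for any two finite, full-support experiments when the first identifies the state (Farooq et al., 2024, proof of Lemma 12). By part 1, $\rho(f_D^{\otimes k},g)\ge1$.

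Likelihood ratios are bounded above and away from zero. So, under the natural couplings, $\mathbf R_i^f\le C\,\mathbf R_i^{f_D}$ and, in the notation of part 2 applied to $f_D$, $Y_a\le CY_k$. Thus $\rho(f,f_D^{\otimes k})>0$, and the product inequality concludes. ∎

**Proof of Corollary 1.** On $(0,\infty)$, a function in $\Psi_i$ is a constant plus a positive mixture of the functions $\min(\cdot,x)$. For a nonnegative random variable $X$ with quantile function $Q$, and $d(a)=\int_0^{1-a}Q$, we have
$$\mathbb E\min(X,x)=\inf_{a\in(0,1)}\{d(a)+ax\},\qquad d(a)=\max_{x\ge0}\{\mathbb E\min(X,x)-ax\}.$$
So the inequalities in Definition 2 hold exactly when $c\,d_i^f\le d_i^g$ for both states. ∎

**Proof of Proposition 2.** The vector $\mathbf R_i^f$ has the law of $D\mathbf 1+\mathbf R_i^{f_D}$. Every coordinate of $\mathbf R_i^g$ is at least $\sum_{n\ge1}\bar L^{-n}=1/(\bar L-1)$. Let $c$ be the claimed lower bound. The inequalities proved in parts 1 and 2 of Proposition 1 give
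$$\mathbb E\psi(c\mathbf R_i^f)\le\mathbb E\psi\big(cD\mathbf 1+c\mathbf R_i^g/k\big)\le\mathbb E\psi\big(c\,[D(\bar L-1)+1/k]\,\mathbf R_i^g\big)=\mathbb E\psi(\mathbf R_i^g).$$

For the upper bound, take $x,i,j$ that attain $\bar L$. Long runs of the signal $x$ bring $\mathbf R^g_{ij}$ arbitrarily close to $1/(\bar L-1)$ with positive probability. If $cD>1/(\bar L-1)$, the function $\psi(r)=\min(r_j,cD)$ therefore satisfies $\mathbb E\psi(c\mathbf R_i^f)=cD>\mathbb E\psi(\mathbf R_i^g)$. ∎

**Proof of Proposition 3.** For either source, write $H=\mathbb EL_{ij}^{\,s}<1$ for the $s$-th moment of the likelihood ratio, and $R=\mathbf R_{ij}$. Then $\mathbb ER^s<\infty$. The variable $R$ has the law of $L_{ij}(1+R')$, with $R'$ an independent copy of $R$. Hence $\mathbb ER^s=H\,\mathbb E(1+R)^s$, that is,
$$\frac1H-1=\frac{\mathbb E[(1+R)^s-R^s]}{\mathbb ER^s}.$$
By continuity, the inequalities in Definition 2 hold at $c=1$. The function $(1+r)^s-r^s$ is bounded, decreasing and convex, so the numerator is weakly larger for $f$. The function $r^s$ is an increasing limit of functions in $\Psi_i$, so the denominator is weakly smaller for $f$. Hence $H$ is weakly smaller for $f$. ∎

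**Verification of Example 1.** For real $s$, let $H_f(s)$ and $H_g(s)$ be the two sums in Proposition 3. Then $H_f=0.1+0.9H_g^2$, so
$$H_f-H_g=0.9\,(H_g-1)(H_g-1/9).$$
Also $H_g\ge H_g(1/2)=2\sqrt{0.0099}\in(1/9,1/5)$. Thus $f$ has strictly larger Rényi divergences of every positive order other than one. Its Kullback–Leibler divergences are $1.8$ times those of $g$.

Theorem 1 of Mu et al. (2021) covers two-state experiments with bounded likelihood ratios whose maxima differ and whose minima differ, as they do here. It states that strict dominance of all Rényi divergences, in both directions, is equivalent to dominance in large samples. This gives the first claim.

Let $\Pi_n$ be the product of $n$ likelihood ratios of $g$. Computing the first two terms, and using $\min(\Pi_n,1)\le\Pi_n^{1/2}$ for the others,
$$\mathbb E\min(\mathbf R^g,1)\le\sum_{n\ge1}\mathbb E\min(\Pi_n,1)\le0.02+0.02+\sum_{n\ge3}0.2^n=0.05 .$$
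When the latest report of $f$ is blank, $\mathbf R^f\ge1$. So $\mathbb E\min(c\mathbf R^f,1)\ge0.1\min(c,1)$, and $\rho(f,g)\le1/2$. ∎

**Verification of Example 2.** The total variation distance between the two signal laws is $1/3$ for $g$ and at most $0.3$ for $f$. Hence $f$ is not Blackwell sufficient for $g$.

Let $I(x)=\mathbb E\min(\mathbf R^g,x)$. The likelihood ratio of $g$ is $1/2$ or $2$, with probabilities $2/3$ and $1/3$. So $\mathbf R^g\ge1$, and $I(x)=x$ for $x\le1$. It therefore suffices to show that $\mathbb E\min(\mathbf R^f,x)\le0.95\,I(x)$ for $x\ge1$, because $\min(1.05r,x)\le1.05\min(r,x)$.

Write
$$\mathbf R^f=Z_0+\sum_{n\ge1}(1+Z_n)\Pi_{kn},$$
where the $Z_n$ are the independent lengths of the runs of blanks, with $\mathbb P(Z_n\ge s)=0.7^s$.

We first bound the contribution of $Z_0$. We have $\mathbf R^g\ge L(1+2L')$, where $L$ and $L'$ are the first two likelihood ratios. This variable takes the values $1,\ 5/2,\ 4,\ 10$ with probabilities $4/9,\ 2/9,\ 2/9,\ 1/9$. This gives the following bounds.

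| $x$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $\mathbb E\min(Z_0,x)\le$ | 0.70 | 1.19 | 1.54 | 1.78 | 1.95 | 2.06 | 2.34 |
| $0.9\,I(x)\ge$ | 0.9 | 1.4 | 1.8 | 2.1 | 2.2 | 2.3 | 2.4 |

The function $\mathbb E\min(Z_0,x)$ is linear between integers, and $I$ is concave. Hence $\mathbb E\min(Z_0,x)\le0.9\,I(x)$ for all $x\ge1$.

For the remaining sum, note that $\mathbb E\min(\Pi_n,x)$ is nonincreasing in $n$, by Jensen's inequality. It is also at most $\min(1,\sqrt x\,\beta^n)$, with $\beta=2\sqrt2/3$. So the remaining sum contributes at most
$$\frac1{0.3}\sum_{n\ge1}\mathbb E\min(\Pi_{kn},x)\le\frac1{0.3\,k}\sum_{n\ge1}\min(1,\sqrt x\,\beta^n)\le\frac{C(1+\log x)}k .$$
The first $n$ terms of $\mathbf R^g$ sum to at most $2^{n+1}$ and have total mean $n$. Thus $I(2^{n+1})\ge n$, and $I(x)\ge(1+\log x)/C$ for $x\ge1$. For large $k$, the contribution is therefore at most $0.05\,I(x)$. ∎
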